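\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title{\bf Null controllability and hierarchical control for one-dimensional parabolic equations with moving integrable degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parabolic equations on an interval whose diffusion coefficient $a(x,t)$ is only measurable and may degenerate on a set that moves arbitrarily in time. Solutions are understood as limits of regularized problems. We prove that if $a$ and $1/a$ are integrable, then the linear equation with a bounded potential is null controllable from one endpoint in any time. The bound on the cost depends on $a$ only through $\int_0^1dx/a$, so neither ellipticity bound enters. Two consequences follow. First, if $a$ is also bounded in the leader's region, then Stackelberg--Nash null controllability holds for arbitrary open control and observation regions, when the followers' costs carry a time weight and large penalties. A globally Lipschitz $C^1$ nonlinearity vanishing at zero is allowed, with quasi-equilibria in place of equilibria. Second, for $p>2$, one boundary control steers the parabolic $p$-Laplace equation from any initial state, in any time, to any trajectory $\bar y$ with Lipschitz boundary data for which $|\bar y_x|^{2-p}$ is integrable. The proof uses total positivity instead of Carleman estimates.
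\end{abstract}

\noindent{\bf Key Words.} Degenerate parabolic equation, Null controllability, Stackelberg--Nash strategy, Total positivity, $p$-Laplace equation

\noindent{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65; 35K92.

\section{Introduction and main results}

Fix $T>0$, put $Q=(0,1)\times(0,T)$, and let $\omega,\omega_1,\omega_2$ be nonempty open subsets of $(0,1)$. We study the system
\begin{equation}\label{main}
\begin{cases}
y_t-(a(x,t)y_x)_x+c(x,t)y=G(y)+f\chi_\omega+u_1\chi_{\omega_1}+u_2\chi_{\omega_2}&\text{in }Q,\\
y(0,t)=y(1,t)=0&\text{in }(0,T),\\
y(x,0)=y_0(x)&\text{in }(0,1),
\end{cases}
\end{equation}
with a leader $f$ and two followers $u_1,u_2$, and the linear system with a boundary control $g$,
\begin{equation}\label{bd}
\begin{cases}
y_t-(a(x,t)y_x)_x+c(x,t)y=0&\text{in }Q,\\
y(0,t)=g(t),\quad y(1,t)=0&\text{in }(0,T),\\
y(x,0)=y_0(x)&\text{in }(0,1).
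\end{cases}
\end{equation}
All functions are real, $c\in L^\infty(Q)$, and $a$ is measurable and positive almost everywhere. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

Let $Z$ be the set of points of $[0,1]$ having no relative neighborhood $V$ such that $1/a\in L^1(V\times(0,T))$. These are the points of strong degeneracy. Two assumptions will be used.

\medskip
\noindent{\bf Condition 1} \ $a\in L^1(Q)$ and $1/a\in L^1(Q)$.

\smallskip
\noindent{\bf Condition 2} \ $a\in L^1(Q)$, $a$ is bounded on $\omega\times(0,T)$, and $Z$ is a finite, possibly empty, subset of $\omega$.

\medskip
Both conditions hold, for every $\omega$, when
\begin{equation}\label{ex}
a(x,t)=a_0(x,t)\,|x-x_0(t)|^\alpha,\qquad 0\le\alpha<1,
\end{equation}
where $x_0:(0,T)\to[0,1]$ is measurable and $a_0$ is measurable and lies between two positive constants. They also allow $1/a$ to be unbounded on every open subset of $Q$. Gao, Yang and Zhang \cite{GYZ} considered continuous coefficients $a(x)$ with one weakly or strongly degenerate point in $\omega$. These satisfy Condition 2.

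We do not claim that finite energy solutions are unique in this generality. By \emph{the} solution we mean the limit of the solutions for a sequence of smooth approximations of $a$, as constructed in Lemma \ref{sol}. The sequence is fixed before the data and the controls, and the theorems hold for every such choice. For (\ref{ex}), and in the setting of \cite{GYZ}, finite energy solutions are unique and the choice plays no role (Remark \ref{uniq}).

Let $O_{1,d},O_{2,d}\subset(0,1)$ be open sets, $y_{i,d}\in L^2(O_{i,d}\times(0,T))$, $\alpha_i,\mu_i>0$, and let $\sigma:(0,T)\to[1,\infty)$ be measurable. As in \cite{GYZ}, the leader has the cost $J(f)=\frac12\int_{\omega\times(0,T)}f^2\,dxdt$, and the followers have the costs
\[
J_i(f,u_1,u_2)=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_{i,d}|^2dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\sigma^2u_i^2\,dxdt,\qquad i=1,2.
\]
Here $u_i$ ranges over $S_i=\{u:\sigma u\in L^2(\omega_i\times(0,T))\}$.

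\begin{definition}
Given $f$, a pair $(\bar u_1,\bar u_2)\in S_1\times S_2$ is a Nash equilibrium if $\bar u_1$ minimizes $J_1(f,\cdot,\bar u_2)$ on $S_1$ and $\bar u_2$ minimizes $J_2(f,\bar u_1,\cdot)$ on $S_2$. It is a Nash quasi-equilibrium if the G\^ateaux derivatives of these two functionals vanish at $\bar u_1$ and $\bar u_2$, respectively.
\end{definition}

Our principal result concerns (\ref{bd}).

\begin{theorem}\label{T1}
Assume Condition 1 and set
\[
\tau=\int_0^T\Big(1+\int_0^1\frac{dx}{a(x,t)}\Big)^{-1}dt\ \ge\ \frac{T^2}{T+\|1/a\|_{L^1(Q)}}.
\]
For every $y_0\in L^2(0,1)$ there is a Lipschitz control $g$, with $g(0)=g(T)=0$, such that the solution of (\ref{bd}) satisfies $y(\cdot,T)=0$ and
\begin{equation}\label{cost}
\|g'\|_{L^\infty(0,T)}\le\exp\Big(C_0\big(1+T\|c\|_{L^\infty(Q)}+\tau^{-3}\big)\Big)\|y_0\|.
\end{equation}
Here $C_0$ is an absolute constant.
\end{theorem}

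The assumption $a\in L^1(Q)$ serves only to define solutions and does not affect (\ref{cost}). The exponent in the assumption $1/a\in L^1(Q)$ cannot be lowered. Indeed, for $a=|x-x_0|$ with $x_0\in(0,1)$ we have $1/a\in L^q$ for all $q<1$. Yet the equation splits into independent problems on the two sides of $x_0$, and it cannot be null controlled from one side \cite{CFM}.

The second result concerns the hierarchical problem.

\begin{theorem}\label{T2}
Suppose that:

\noindent(1) Condition 2 holds;

\noindent(2) $G\in C^1(\mathbb R)$, $G(0)=0$ and $G'$ is bounded;

\noindent(3) $\sigma(t)\ge\exp(s(T-t)^{-\nu})$ for some $s>0$ and $\nu>6$. If $a$ does not depend on $t$, then $\nu>3$ suffices.

\noindent Then there is $\mu_0>0$, independent of $y_0,y_{1,d},y_{2,d}$, with the following property. If $\mu_1,\mu_2\ge\mu_0$, then for every $y_0\in L^2(0,1)$ there are a leader $\bar f\in L^2(\omega\times(0,T))$ and an associated Nash quasi-equilibrium such that the solution of (\ref{main}) satisfies $y(\cdot,T)=0$. One can choose $\bar f$ to minimize $J$ among all such leaders. If $G\equiv0$, the pair of followers is the unique Nash equilibrium for $\bar f$.
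\end{theorem}

No relation among the five sets $\omega,\omega_i,O_{i,d}$ is required, and weak degeneracies may occur anywhere.

Rough moving degeneracies arise in nonlinear diffusion, where the coefficient depends on the unknown. Since (\ref{cost}) involves no upper bound for $a$, it gives global results for such equations. For $p>2$, consider
\begin{equation}\label{plap}
y_t-(|y_x|^{p-2}y_x)_x=0\ \text{ in }Q,\qquad y(0,t)=g(t),\quad y(1,t)=0,\qquad y(\cdot,0)=y_0.
\end{equation}
For $y_0\in L^2(0,1)$ and Lipschitz $g$, this problem has a unique solution in $C([0,T];L^2(0,1))\cap L^p(0,T;W^{1,p}(0,1))$, by the theory of monotone operators \cite{Lions69}.

\begin{theorem}\label{T3}
Let $p>2$ and $T>0$. Let $\bar y$ solve (\ref{plap}) for some initial value in $L^2(0,1)$ and some Lipschitz boundary value $\bar g$. Assume that
\begin{equation}\label{target}
\int_0^1|\bar y_x(x,t)|^{2-p}dx<\infty\quad\text{for all $t$ in a set of positive measure.}
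\end{equation}
Then for every $y_0\in L^2(0,1)$ there is a Lipschitz control $g$ such that the solution of (\ref{plap}) satisfies $y(\cdot,T)=\bar y(\cdot,T)$. Moreover $g(T)=\bar g(T)$, and $g(0)$ can be prescribed.
\end{theorem}

Assumption (\ref{target}) holds for every nonzero steady state. It also holds for the positive separable solution $\bar y=(1+t)^{-1/(p-2)}\phi(x)$ with $\bar g=0$. In that case $|\phi'|^{p-2}\phi'$ has a single, simple zero at $1/2$. Hence $|\bar y_x|^{p-2}$ is comparable to $|x-1/2|^{(p-2)/(p-1)}$, which is a weak interior degeneracy. Differentiating (\ref{plap}) in $x$ gives a result for the porous medium equation, with no sign constraint on the state.

\begin{corollary}\label{PME}
Let $p>2$, $T>0$, $v_0\in L^2(0,1)$, and let $\bar v\neq0$ be a constant. There is $\ell\in L^\infty(0,T)$ such that the solution of
\[
v_t=(|v|^{p-2}v)_{xx}\ \text{ in }Q,\qquad(|v|^{p-2}v)_x(0,t)=\ell(t),\quad(|v|^{p-2}v)_x(1,t)=0,\qquad v(\cdot,0)=v_0
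\]
satisfies $v(\cdot,T)=\bar v$.
\end{corollary}

The target zero is not covered by Theorem \ref{T3} or Corollary \ref{PME}. We also do not claim that the power $\tau^{-3}$ in (\ref{cost}) is optimal.

Hierarchical control of evolution equations goes back to Lions \cite{Lions94}. Stackelberg--Nash exact controllability of the heat equation was proved in \cite{AFS,AFGS}. Equations degenerating at the boundary were treated in \cite{AAF,DKDZ}, and in moving domains in \cite{GLY}. The case of one interior degenerate point is due to \cite{GYZ}. There the point is fixed and lies in $\omega$, the coefficient is $C^1$ elsewhere and satisfies monotonicity conditions, and the sets $O_{1,d}=O_{2,d}$ meet $\omega$. The weight of \cite{GYZ} corresponds to $\nu=4$. Thus, for $G$ as in (2), Theorem \ref{T2} contains the main theorem of that paper.

For problems with a single control, Carleman estimates are available for $BV$ coefficients \cite{LR} and for an isolated degenerate point under structural conditions \cite{FM}. Cannarsa, Ferretti and Martinez \cite{CFM} used Bessel functions to settle one-sided control for $a=|x|^\alpha$. Alessandrini and Escauriaza \cite{AE} treated bounded measurable, uniformly elliptic coefficients independent of time. The result closest to Theorem \ref{T1} is that of Martin, Rosier and Rouchon \cite{MRR}, who proved null controllability when $a=a(x)$ and $a+1/a\in L^1(0,1)$. The methods of \cite{CFM,AE,MRR} rely on eigenfunction expansions, so the potential too must be independent of time, and they do not apply to linearizations of nonlinear equations. For the heat operator with space-time potentials or a cubic term, finite-dimensional spaces of solutions and sign-change arguments appear in the recent preprints \cite{Zhu,cubic}. For slow diffusion, Coron, D\'iaz, Drici and Mingazzini \cite{CDDM} obtained global null controllability with boundary controls and an additional control acting on the whole interval. Geshkovski \cite{Ges} studied local controllability of a model for perturbations of the Barenblatt solution.

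Under Condition 1 we cannot differentiate $a$ or separate variables. Instead, we send a sequence of nonnegative pulses through the boundary. The determinants formed by the resulting states are nonnegative. It follows that the least squares error made in cancelling a state by later pulses is monotone for the pointwise order. Dissipation forces one of the pulses to be almost cancelled by the later ones. A multiple of this pulse dominates any given free solution, which can therefore be almost cancelled as well.

Several ingredients are classical. The sign of the determinants is a variant of the theorem of Karlin and McGregor \cite{KM}. Lemma \ref{cross} uses Nash's logarithmic estimate \cite{Nash} and a comparison by convexity known in mathematical finance \cite{Hob}. Contraction of volumes is standard in the theory of attractors \cite{Tem}, and quotients of successive determinants are standard in least squares estimation \cite{LW}. The final iteration is Miller's form \cite{Mil} of the Lebeau--Robbiano method. The followers are handled as a weighted source, in the spirit of \cite{LTT}.

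Section 2 constructs the solutions and proves three lemmas for smooth coefficients. Section 3 characterizes the Nash equilibrium. Section 4 contains the observability estimate and the proof of Theorem \ref{T1}. Theorems \ref{T2} and \ref{T3} are proved in Sections 5 and 6.

\section{Some technical lemmas}

\subsection{Construction of the solutions}

Assume Condition 1 or Condition 2. For data $(y_0,F,g)\in L^2(0,1)\times L^2(Q)\times W^{1,\infty}(0,T)$, consider
\begin{equation}\label{lin}
y_t-(ay_x)_x=F\ \text{ in }Q,\qquad y(0,t)=g(t),\quad y(1,t)=0,\qquad y(\cdot,0)=y_0.
\end{equation}
A \emph{finite energy solution} is a weakly continuous map $y:[0,T]\to L^2(0,1)$ such that $y_x\in L^1(K\times(0,T))$ for all compact $K\subset[0,1]\setminus Z$, $\sqrt a\,y_x\in L^2(Q)$, and (\ref{lin}) holds in the sense of distributions and traces.

A \emph{regularizing sequence} consists of positive functions $a_n\in C^\infty(\overline Q)$ such that $a_n\to a$ in $L^1(Q)$ and $1/a_n\to1/a$ in $L^1(K\times(0,T))$ for all such $K$. Under Condition 2 we also require $(a_n)$ to be bounded on $K'\times(0,T)$ for every compact $K'\subset\omega$. If $a$ is independent of $t$, we take $a_n$ independent of $t$. Such sequences are obtained by mollifying $\min\{n,\max\{a,1/n\}\}$ at a small enough scale. Let $\mathcal S_n(y_0,F,g)$ be the solution of (\ref{lin}) with coefficient $a_n$.

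\begin{lemma}\label{sol}
Every regularizing sequence has a subsequence for which there is a linear map $\mathcal S$ with the following properties.

\noindent(i) If $F_n\rightharpoonup F$ in $L^2(Q)$ and $g_n\to g$ uniformly, with $g_n,g$ Lipschitz, then
\[
\mathcal S_n(y_0,F_n,g_n)(t)\rightharpoonup\mathcal S(y_0,F,g)(t)\quad\text{in }L^2(0,1),\text{ for every }t\in[0,T].
\]
(ii) $y=\mathcal S(y_0,F,g)$ is a finite energy solution of (\ref{lin}), and
\begin{equation}\label{volt}
\|y(t)\|\le\|y_0\|+\int_0^t\|F(t')\|\,dt'+\|g\|_\infty .
\end{equation}
(iii) $\mathcal S$ maps bounded sets of data to relatively compact subsets of $L^1(Q)$.
\end{lemma}

\begin{proof}
Let $y_n=\mathcal S_n(y_0,F,g)$, with data in a bounded set. Linearity, the $L^2$ contraction property and the maximum principle give (\ref{volt}) for $y_n$. Testing with $y_n-(1-x)g$ bounds $\xi_n=\sqrt{a_n}\,y_{n,x}$ in $L^2(Q)$. By the Cauchy--Schwarz inequality, $y_{n,x}$ is bounded in $L^1(K\times(0,T))$ and $a_ny_{n,x}$ is equi-integrable on $Q$. Hence $y_n$ is equicontinuous with values in $H^{-2}(0,1)$, and $\partial_ty_n$ is bounded in $L^1(0,T;H^{-2})$. By Ascoli's theorem and the Aubin--Lions--Simon lemma \cite{Sim}, the family is relatively compact in $C([0,T];H^{-2})$ and in $L^1(K\times(0,T))$. Since $Z$ is finite, (\ref{volt}) then gives compactness in $L^1(Q)$.

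Extract diagonally over a countable set of data that is dense for the norm $\|y_0\|+\|F\|_Q+\|g\|_\infty$. By (\ref{volt}), $y_n$ then converges for all data, and this defines $\mathcal S$. If $\xi$ is a weak limit of $\xi_n$, then $y_{n,x}\rightharpoonup\xi/\sqrt a$ in $L^1(K\times(0,T))$ and $a_ny_{n,x}\rightharpoonup\sqrt a\,\xi$ in $L^1(Q)$. This proves (ii). The bounds above pass to the limit, which gives (iii).

For (i), by (\ref{volt}) it remains to treat $y_0=0$, $g_n=0$ and $F_n\rightharpoonup0$. For bounded $\phi$ we have
\[
\langle\mathcal S_n(0,F_n,0)(t),\phi\rangle=\int_0^t\langle F_n,\varphi_n\rangle\,dt',
\]
where $\varphi_n$ solves the backward equation with $\varphi_n(t)=\phi$. The sequence $\varphi_n$ is bounded in $L^\infty$ and, as above, relatively compact in $L^1$. It is thus relatively compact in $L^2$, and the integral tends to zero.
\end{proof}

We fix such a subsequence from now on. Solutions of equations with lower order terms are defined by including these terms in $F$. For example, the solution of (\ref{bd}) is given by $y=\mathcal S(y_0,-cy,g)$. By (\ref{volt}) and Picard iteration, this defines a unique solution of (\ref{bd}), and also of (\ref{main}) when $G$ is Lipschitz.

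\begin{remark}\label{uniq}
Suppose that $|I|^{-2}\int_Ia\,dx\int_Ia^{-1}dx$ is bounded uniformly in $t$ and in the interval $I$, as is the case for (\ref{ex}). Then finite energy solutions are unique. To see this, extend a solution with zero data oddly and $2$-periodically in $x$, extend $a$ evenly, and mollify in $x$. This gives
\[
\tfrac12\|y^\varepsilon(t)\|^2=-\int_0^t\langle(ay_x)^\varepsilon,(y_x)^\varepsilon\rangle\,dt'.
\]
The maximal operator is bounded on $L^2(a\,dx)$ and $L^2(a^{-1}dx)$, uniformly in $t$ \cite{Muc}. By dominated convergence the right side tends to $-\iint ay_x^2\le0$, so $y=0$. For the coefficients of \cite{GYZ}, finite energy solutions are the usual variational ones, which are unique.
\end{remark}

\subsection{Estimates for smooth coefficients}

In this subsection $a$ and $c$ are smooth, $a>0$, and
\begin{equation}\label{norm}
\int_0^1\frac{dx}{a(x,t)}\le1\quad\text{for all }t.
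\end{equation}
Let $U(t,t')$ be the evolution operator of $y_t-(ay_x)_x+cy=0$ with homogeneous Dirichlet conditions. For $0\le\beta\in C_c^\infty(0,T)$, the \emph{pulse} generated by $\beta$ is the solution of (\ref{bd}) with $g=\beta$ and $y_0=0$. It is smooth and nonnegative.

\begin{lemma}\label{diss}
(i) If $c=0$, then $\|U(t,0)y_0\|_\infty\le t^{-1/2}\|y_0\|$.

\noindent(ii) Let $v_1,\dots,v_k$ be smooth solutions with homogeneous Dirichlet conditions, and let $D(t)=\det(\langle v_i(t),v_l(t)\rangle)_{i,l}$. Then
\[
D'(t)\le\Big(2k\|c(\cdot,t)\|_\infty-\frac23k^3\Big)D(t).
\]
\end{lemma}

\begin{proof}
(i) By (\ref{norm}), $\|v\|_\infty^2\le\int av_x^2\,dx$ for $v\in H^1_0(0,1)$. Hence $\|v\|^4\le\|v\|_{L^1}^2\int av_x^2\,dx$. The $L^1$ norm of a solution does not increase, so $\frac d{dt}\|v\|^2\le-2\|v\|^4/\|v(0)\|_{L^1}^2$. Thus $\|v(t)\|\le t^{-1/2}\|v(0)\|_{L^1}$. Apply this to the adjoint equation and use duality.

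(ii) Fix $t$. Divide $(0,1)$ into $i$ intervals $I$ with $\int_I(1+1/a)\,dx\le2/i$, so that $|I|\int_Idx/a\le i^{-2}$. If $v\in H_0^1$ vanishes at the $i-1$ interior nodes, then $\|v\|^2\le i^{-2}\int av_x^2\,dx$. By the min-max principle, the $i$-th Dirichlet eigenvalue of $-\partial_x(a\partial_x)$ is at least $i^2$.

If $D(t)>0$, let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the span of the $v_i(t)$. Then $D'=-2D\sum_i\int(a\phi_{i,x}^2+c\phi_i^2)\,dx$. The sum $\sum_i\int a\phi_{i,x}^2\,dx$ is at least the sum of the first $k$ eigenvalues, hence at least $k^3/3$. Where $D=0$ we have $D'=0$, since $D\ge0$.
\end{proof}

\begin{lemma}\label{TP}
Let $h_1,\dots,h_k$ be pulses generated by $\beta_1,\dots,\beta_k\in C_c^\infty(t_0,T)$, where the support of $\beta_{i+1}$ lies strictly to the left of that of $\beta_i$. Let $v(t)=U(t,t_0)\phi$ with $0\le\phi\in C_c^\infty(0,1)$. Then, for $t\ge t_0$ and $0\le x_1\le\dots\le x_{k+1}\le1$,
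\[
W:=\det\big(h_1(x_l,t),\dots,h_k(x_l,t),v(x_l,t)\big)_{1\le l\le k+1}\ge0.
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is the maximum principle. In the simplex, $W$ solves
\[
W_t=\sum_l\big[\partial_{x_l}(a(x_l,t)\partial_{x_l}W)-c(x_l,t)W\big].
\]
Let $t_*=\min\operatorname{supp}\beta_1$. For $t\le t_*$ we have $h_1=0$, so $W=0$. Now let $t\ge t_*$. Then $W$ vanishes on the faces $x_l=x_{l+1}$ and $x_{k+1}=1$. On the face $x_1=0$ the first row is $(\beta_1(t),0,\dots,0)$, so $W\ge0$ there by the induction hypothesis. The weak maximum principle gives $W\ge0$.
\end{proof}

The next lemma is a Harnack-type inequality up to the boundary. Its constant uses only (\ref{norm}).

\begin{lemma}\label{cross}
Let $h\ge0$ and $v$ be smooth solutions of $y_t=(ay_x)_x$ on $[0,1]\times[0,d]$. Assume that $h(0,t)=1$, $v(0,t)=v(1,t)=0$ and $v(\cdot,0)\le1$. Then
\[
v(\cdot,d)\le e^{30+24/d}\,h(\cdot,d).
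\]
\end{lemma}

\begin{proof}
{\it Step 1.} For $n\ge2$, let $r_n$ and $q_n$ solve the same equation with
\begin{align*}
&r_n(0,t)=1,\qquad r_n(1,t)=0,\qquad r_n(x,0)=1-x^n,\\
&q_n(0,t)=1,\qquad q_{n,x}(1,t)=0,\qquad q_n(x,0)=(1-x)^n.
\end{align*}
Both take values in $[0,1]$. Their $x$-derivatives are continuous on the closed rectangle, solve $k_t=(ak)_{xx}$, and are nonpositive on the parabolic boundary. Hence $r_n$ and $q_n$ are nonincreasing in $x$, and
\[
(r_nq_n)_t-(a(r_nq_n)_x)_x=-2a\,r_{n,x}q_{n,x}\le0.
\]
The functions $(r_nq_n-h)_+$ and $(v-r_n)_+$ vanish at $x=0,1$, so their $L^2$ norms are nonincreasing in time. At $t=0$ these norms tend to zero as $n\to\infty$. It therefore suffices to prove
\begin{equation}\label{qlow}
\min_xq_n(x,d)=q_n(1,d)\ge e^{-30-24/d}.
\end{equation}

{\it Step 2.} Write $q=q_n$. Let $\tilde q$ solve the same problem with the coefficient $\tilde a=(1/a+d)^{-1}\le a$. As above, $\tilde q_x\le0$. The function $Y(x,t)=\int_x^1(q-\tilde q)\,dx'$ satisfies
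\[
Y_t-aY_{xx}=-(a-\tilde a)\tilde q_x\ge0,\qquad Y_x(0,t)=Y(1,t)=0,\qquad Y(\cdot,0)=0.
\]
Thus $Y\ge0$. Since $Y(1,t)=0$, this gives $q(1,t)\ge\tilde q(1,t)$. Note also that $\tilde a\le1/d$ and $\int_0^1dx/\tilde a\le1+d$.

{\it Step 3.} For $\varepsilon>0$ let $w=\log\frac{1+\varepsilon}{\tilde q+\varepsilon}\ge0$. Then
\[
w_t=(\tilde aw_x)_x-\tilde aw_x^2,\qquad w(0,t)=w_x(1,t)=0,\qquad w_x\ge0.
\]
Put $\zeta=(2t/d-x)_+\le2$. Integration by parts and Young's inequality give
\begin{align*}
\frac d{dt}\int_0^1w\zeta^2dx+\frac2d\,w(1,t)\zeta(1,t)^2
&\le\int_0^1\Big(2\tilde aw_x\zeta-\tilde aw_x^2\zeta^2+\frac2dw_x\zeta^2\Big)dx\\
&\le\int_0^1\Big(2\tilde a+\frac8{d^2\tilde a}\Big)dx\le\frac{10}d+\frac8{d^2}.
\end{align*}
Comparison with constants shows that $\tilde q(1,t)=\min_x\tilde q(x,t)$ is nondecreasing, so $w(1,t)\ge w(1,d)$. Moreover $\zeta(\cdot,0)=0$ and $\frac2d\int_0^d\zeta(1,t)^2dt=\frac13$. Integrating over $(0,d)$, we get $w(1,d)\le30+24/d$. Letting $\varepsilon\to0$ proves (\ref{qlow}).
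\end{proof}

\section{Nash equilibrium}

In this section the assumptions of Theorem \ref{T2} hold, and $M=\|c\|_\infty+\|G'\|_\infty$. Functions defined on subsets of $Q$ are extended by zero. For $\|b\|_\infty\le M$, let $\Lambda_bF$ be the solution of $y=\mathcal S(0,F-by,0)$. By (\ref{volt}), the norm of $\Lambda_b$ on $L^2(Q)$ is at most $C_M=Te^{MT}$. The identity $\Lambda_{b_k}-\Lambda_b=\Lambda_{b_k}(b-b_k)\Lambda_b$ shows that
\begin{equation}\label{strong}
\Lambda_{b_k}F\to\Lambda_bF\ \text{ in }L^2(Q)\quad\text{if }\|b_k\|_\infty\le M\text{ and }b_k\to b\text{ in measure}.
\end{equation}
For $w\in L^2(Q)$ define
\[
R_i(w)=-\frac{\alpha_i}{\mu_i}\,\sigma^{-2}\chi_{\omega_i}\,\Lambda^*_{c-G'(w)}\big((w-y_{i,d})\chi_{O_{i,d}}\big).
\]
Since $\sigma\ge1$,
\begin{equation}\label{Rb}
\|\sigma R_i(w)\|_Q\le\frac{\alpha_iC_M}{\mu_i}\big(\|w\|_Q+\|y_{i,d}\|_Q\big).
\end{equation}

\begin{proposition}\label{nash}
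(i) A pair $(u_1,u_2)$ with state $y$ is a Nash quasi-equilibrium if and only if $u_i=R_i(y)$ for $i=1,2$.

\noindent(ii) If $G\equiv0$ and $C_M^2(\alpha_1/\mu_1+\alpha_2/\mu_2)<1$, then each leader has exactly one quasi-equilibrium, and this is its unique Nash equilibrium.

\noindent(iii) If $w_k$ is bounded in $L^2(Q)$ and $w_k\to w$ in $L^1(Q)$, then $R_i(w_k)\rightharpoonup R_i(w)$ in $L^2(Q)$.
\end{proposition}

\begin{proof}
(i) Replace $u_i$ by $u_i+\varepsilon v$, with $v\in S_i$, and let $y^\varepsilon$ be the new state. Then $(y^\varepsilon-y)/\varepsilon=\Lambda_{b_\varepsilon}v$, where $b_\varepsilon=c-\int_0^1G'(y+\lambda(y^\varepsilon-y))\,d\lambda$. By (\ref{strong}), the derivative of $J_i$ in the direction $v$ is
\[
\alpha_i\int_{O_{i,d}\times(0,T)}(y-y_{i,d})\,\Lambda_{c-G'(y)}v\,dxdt+\mu_i\int_{\omega_i\times(0,T)}\sigma^2u_iv\,dxdt.
\]
It vanishes for all $v$ exactly when $u_i=R_i(y)$.

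(ii) Each $J_i$ is now convex in $u_i$, so the two notions of equilibrium coincide. Let $y^f$ be the state without followers. By (i), equilibria correspond to fixed points of $y\mapsto y^f+\Lambda_c(R_1(y)+R_2(y))$. This map is a contraction on $L^2(Q)$.

(iii) We have $w_k\rightharpoonup w$ in $L^2(Q)$ and $G'(w_k)\to G'(w)$ in measure. Pair $R_i(w_k)$ with a fixed function and use (\ref{strong}).
\end{proof}

\section{Null controllability and observability estimate of the linear system}

\subsection{Boundary observability}

Let $a>0$ and $c$ be smooth on $\overline Q$, and consider the adjoint system
\begin{equation}\label{adj}
-\varphi_t-(a\varphi_x)_x+c\varphi=0\ \text{ in }Q,\qquad\varphi(0,t)=\varphi(1,t)=0,\qquad\varphi(T)\in L^2(0,1).
\end{equation}
Here and below $\varphi(t)$ stands for $\varphi(\cdot,t)$. If $y$ solves (\ref{bd}) with $g\in C_c^\infty(0,T)$, then
\begin{equation}\label{dual}
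\langle y(t),\varphi(t)\rangle=\langle y_0,\varphi(0)\rangle+\int_0^tg(t')\,(a\varphi_x)(0,t')\,dt'.
\end{equation}

\begin{theorem}\label{obs}
Let $\kappa$ be smooth and positive on $[0,T]$, with $\kappa(t)\int_0^1dx/a(x,t)\le1$. Put $\tau=\int_0^T\kappa\,dt$, $\gamma=\int_0^T\|c(\cdot,t)\|_\infty dt$ and
\[
N(\varphi)=\sup\Big\{\int_0^Tg(t)\,(a\varphi_x)(0,t)\,dt:\ g\in C_c^\infty(0,T),\ |g'|\le\kappa\Big\}.
\]
There is an absolute constant $C_0$ such that every solution of (\ref{adj}) satisfies
\[
\|\varphi(0)\|\le e^{C_0(1+\gamma+\tau^{-3})}N(\varphi).
\]
\end{theorem}

The change of time $t\mapsto\int_0^t\kappa$ replaces $a,c,T$ by $a/\kappa,c/\kappa,\tau$. It preserves $\gamma$ and $N(\varphi)$. In proving the theorem we may therefore assume that $\kappa=1$, $T=\tau$, and (\ref{norm}) holds. The main step is the following estimate.

\begin{proposition}\label{key}
Under this normalization there is an absolute constant $C_1\ge4$ with the following property. If $0<\theta\le1$, $[t,t+3\theta]\subset[0,T]$ and $L\ge C_1(\theta^{-3}+\gamma)$, then
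\[
\|\varphi(t)\|^2\le e^{L/2}N(\varphi)^2+e^{-L/2}\|\varphi(t+3\theta)\|^2.
\]
\end{proposition}

\begin{proof}
By translation we may take $t=0$. Set
\[
m=\big\lceil2\sqrt{L/\theta}\,\big\rceil,\qquad\delta=\theta/m,\qquad t_j=2\theta-j\delta\ \ (0\le j\le m),\qquad z=e^{L-2\gamma}.
\]
For $1\le j\le m$ choose $\beta_j\in C_c^\infty(t_j,t_{j-1})$, equal to $1$ on the middle third of this interval, with $0\le\beta_j\le1$ and $|\beta_j'|\le4/\delta$. Let $h_j$ be the pulse generated by $\beta_j$, and put $e_j=h_j(\cdot,3\theta)$. By (\ref{dual}),
\begin{equation}\label{ej}
|\langle e_j,\varphi(3\theta)\rangle|\le4\delta^{-1}N(\varphi).
\end{equation}
Let $\Gamma_j$ be the Gram matrix of $e_1,\dots,e_j$. Define
\[
d_j=\det(I+z\Gamma_j),\qquad P_j=\Big(I+z\sum_{i\le j}\langle\cdot,e_i\rangle e_i\Big)^{-1},
\]
with $d_0=1$ and $P_0=I$. Each $P_j$ is a positive definite operator on $L^2(0,1)$.

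{\it Step 1: a determinant identity.} For a set of indices $E$, let $e_E$ be the list $(e_i)_{i\in E}$ in increasing order. For two lists $X,X'$ of equal length, let $[X\,|\,X']$ be the determinant of the matrix of their inner products. Expansion in principal minors gives
\begin{equation}\label{dj}
d_j=\sum_{E\subset\{1,\dots,j\}}z^{|E|}\,[e_E\,|\,e_E].
\end{equation}
For $F,F'\in L^2(0,1)$ put $\mathbf b=(\langle e_i,F\rangle)_{i\le j}$ and $\mathbf b'=(\langle e_i,F'\rangle)_{i\le j}$. Then
\[
\langle P_jF,F'\rangle=\langle F,F'\rangle-\mathbf b^{\top}(z^{-1}I+\Gamma_j)^{-1}\mathbf b'.
\]
The Schur complement formula and the same expansion give
\begin{equation}\label{id}
d_j\langle P_jF,F'\rangle=z^j\det\begin{pmatrix}z^{-1}I+\Gamma_j&\mathbf b'\\ \mathbf b^{\top}&\langle F,F'\rangle\end{pmatrix}
=\sum_{E\subset\{1,\dots,j\}}z^{|E|}\,[e_E,F\,|\,e_E,F'].
\end{equation}
Taking $F=F'=e_{j+1}$ and comparing with (\ref{dj}), we obtain
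\begin{equation}\label{ratio}
d_{j+1}/d_j=1+z\langle P_je_{j+1},e_{j+1}\rangle.
\end{equation}

{\it Step 2: monotonicity.} Define a symmetric bilinear form on $L^2(0,1)$ by
\[
B_j(\phi,\psi)=\langle P_jU(3\theta,t_j)\phi,\,U(3\theta,t_j)\psi\rangle.
\]
For lists of length $k$, the continuous Cauchy--Binet formula reads
\[
[X\,|\,X']=\int_{0<x_1<\dots<x_k<1}\det(X_i(x_l))\,\det(X'_i(x_l))\,dx_1\cdots dx_k.
\]
Let $\phi,\psi\in C_c^\infty(0,1)$ be nonnegative, and take $F=U(3\theta,t_j)\phi$ and $F'=U(3\theta,t_j)\psi$ in (\ref{id}). By Lemma \ref{TP}, every term of the sum is nonnegative. By density, $B_j(\phi,\psi)\ge0$ for all nonnegative $\phi,\psi\in L^2(0,1)$. Since $B_j(\psi,\psi)-B_j(\phi,\phi)=B_j(\psi-\phi,\psi+\phi)$, it follows that
\begin{equation}\label{mono}
|\phi|\le\psi\quad\Longrightarrow\quad B_j(\phi,\phi)\le B_j(\psi,\psi).
\end{equation}

{\it Step 3: choice of a pulse.} The maximum principle gives $0\le h_i(\cdot,2\theta)\le\exp(\int_0^{2\theta}\|c\|_\infty dt)$. On $[2\theta,3\theta]$ all the $h_i$ satisfy homogeneous Dirichlet conditions. Hadamard's inequality at time $2\theta$ and Lemma \ref{diss}(ii) show that, for $|E|=k$,
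\[
z^k[e_E\,|\,e_E]\le\exp\Big(kL-\frac23\theta k^3\Big)\le\exp\Big(\frac12L^{3/2}\theta^{-1/2}\Big)\le e^{mL/4}.
\]
Thus $d_m\le(2e^{L/4})^m$ by (\ref{dj}). Hence some $j\in\{0,\dots,m-1\}$ satisfies $d_{j+1}/d_j\le2e^{L/4}$. Fix this $j$ and put $\psi=h_{j+1}(\cdot,t_j)$. Since $e_{j+1}=U(3\theta,t_j)\psi$, (\ref{ratio}) gives
\begin{equation}\label{good}
B_j(\psi,\psi)\le2z^{-1}e^{L/4}.
\end{equation}

{\it Step 4: domination.} Let $\|y_0\|=1$, and let a superscript $0$ refer to the equation with $c=0$. By comparison,
\[
|U(t,0)y_0|\le e^\gamma\,U^0(t,0)|y_0|,\qquad h^0_{j+1}\le e^\gamma h_{j+1}.
\]
By Lemma \ref{diss}(i), the function $v=\theta^{1/2}U^0(t,0)|y_0|$ is at most $1$ for $t\ge\theta$. Apply Lemma \ref{cross} on the middle third of $(t_{j+1},t_j)$. It gives $v\le e^{30+72/\delta}h^0_{j+1}$ at the end of that third. By the maximum principle this inequality still holds at time $t_j$. Therefore $\phi=U(t_j,0)y_0$ satisfies
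\begin{equation}\label{dom}
|\phi|\le H\psi,\qquad H=\theta^{-1/2}e^{2\gamma+30+72/\delta}.
\end{equation}

{\it Step 5: conclusion.} By the Cauchy--Schwarz inequality,
\[
\langle y_0,\varphi(0)\rangle^2=\langle U(3\theta,t_j)\phi,\varphi(3\theta)\rangle^2\le B_j(\phi,\phi)\,\langle P_j^{-1}\varphi(3\theta),\varphi(3\theta)\rangle.
\]
Bound the first factor by (\ref{mono})--(\ref{dom}) and the second by (\ref{ej}). Taking the supremum over $y_0$, we get
\[
\|\varphi(0)\|^2\le2H^2e^{L/4}\Big(e^{2\gamma-L}\|\varphi(3\theta)\|^2+16m\delta^{-2}N(\varphi)^2\Big).
\]
Both $2H^2e^{2\gamma}$ and $32H^2m\delta^{-2}$ are at most
\[
32\,\delta^{-3}e^{6\gamma+60+144/\delta}\le e^{6\gamma+211/\delta}.
\]
Finally, $\gamma\le L/C_1$ and $1/\delta\le3L^{1/2}\theta^{-3/2}\le3L/\sqrt{C_1}$. For $C_1$ large the last exponential is at most $e^{L/4}$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
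Put $\theta_0=\min\{1,\tau/24\}$, $L_0=C_1(\theta_0^{-3}+\gamma)$, and
\[
\theta_n=(2/3)^{n/3}\theta_0,\qquad L_n=(3/2)^nL_0,\qquad T_n=3\sum_{i<n}\theta_i<24\theta_0\le\tau.
\]
Since $L_n\ge C_1(\theta_n^{-3}+\gamma)$, Proposition \ref{key} gives
\[
\|\varphi(T_n)\|^2\le e^{L_n/2}N(\varphi)^2+e^{-L_n/2}\|\varphi(T_{n+1})\|^2.
\]
We iterate this inequality. The norms $\|\varphi(T_n)\|$ are bounded, and $\sum_{i<n}L_i=2(L_n-L_0)$. Hence
\[
\|\varphi(0)\|^2\le N(\varphi)^2\sum_{n\ge0}e^{L_0-L_n/2}\le e^{L_0}N(\varphi)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Choose smooth $c_n\to c$ almost everywhere, with $\|c_n\|_\infty\le\|c\|_\infty$. Apply Theorem \ref{obs} to $a_n,c_n$ and $\kappa_n=(1+\int_0^1dx/a_n)^{-1}\le1$. We have $\tau_n=\int_0^T\kappa_n\,dt\to\tau$. Put $A_n=\exp(C_0(1+T\|c\|_\infty+\tau_n^{-3}))$.

The controls with $g(0)=g(T)=0$ and $\|g'\|_\infty\le A_n\|y_0\|$ form a compact convex subset of $C[0,T]$. The corresponding final states for the coefficients $a_n,c_n$ form a compact convex subset of $L^2(0,1)$. Suppose that this set does not contain $0$. Strict separation and (\ref{dual}) then give a solution of (\ref{adj}) with $\langle y_0,\varphi(0)\rangle>A_n\|y_0\|N(\varphi)$. This contradicts Theorem \ref{obs}.

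So there is such a control $g_n$ whose state $y_n=\mathcal S_n(y_0,-c_ny_n,g_n)$ vanishes at time $T$. Along a subsequence, $g_n\to g$ uniformly, $y_n\rightharpoonup y$ and $c_ny_n\rightharpoonup cy$ in $L^2(Q)$. By Lemma \ref{sol}(i), $y=\mathcal S(y_0,-cy,g)$ and $y(T)=0$. The bound (\ref{cost}) passes to the limit.
\end{proof}

\subsection{Interior control with a source}

\begin{proposition}\label{source}
Under the assumptions of Theorem \ref{T2} there is a constant $C_2$ with the following property. Let $\|b\|_\infty\le M$, $y_0\in L^2(0,1)$ and $\sigma F\in L^2(Q)$. Then there is $f\in L^2(\omega\times(0,T))$ such that
\[
\|f\|_Q\le C_2(\|y_0\|+\|\sigma F\|_Q)
\]
and the solution of $y=\mathcal S(y_0,F+f\chi_\omega-by,0)$ satisfies $y(T)=0$.
\end{proposition}

\begin{proof}
Choose smooth $b_n\to b$ almost everywhere, with $|b_n|\le M$. Let $\varphi$ solve (\ref{adj}) with coefficients $a_n,b_n$, and put $\mathcal O=\|\varphi\|_{L^2(\omega\times(0,T))}$. We claim that
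\begin{equation}\label{int}
\|\varphi(t_0)\|\le C\exp\big(s(T-t_0)^{-\nu}\big)\,\mathcal O\qquad(0\le t_0<T).
\end{equation}
In this proof $C$ is independent of $n$, $b$, $t_0$ and $\varphi$.

Let $\Sigma\subset\omega$ be a nonempty finite union of disjoint closed intervals whose interior contains $Z$. Choose $\eta\in C^\infty([0,1];[0,1])$, vanishing near $\Sigma$, such that $1-\eta$ has compact support $K\subset\omega$. Put $d=(T-t_0)/2$ and $t_1=t_0+d$. Since $(a_n)$ is locally bounded in $\omega$, the Caccioppoli inequality gives
\begin{equation}\label{cac}
\int_K\varphi(t_0)^2dx+\int_{t_0}^{t_1}\!\!\int_Ka_n\varphi_x^2\,dxdt\le Cd^{-1}\mathcal O^2.
\end{equation}

Let $I$ be a component of $(0,1)\setminus\Sigma$. After a reflection, we may assume that its left endpoint $x_1$ belongs to $\Sigma$. On $I\times(t_0,t_1)$ write $\eta\varphi=v+r$, where $v$ solves the homogeneous adjoint Dirichlet problem on $I$ with $v(t_1)=\eta\varphi(t_1)$. Then $r$ has zero boundary and final values, and
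\[
-r_t-(a_nr_x)_x+b_nr=-a_n\eta'\varphi_x-(a_n\eta'\varphi)_x.
\]
The energy estimate and (\ref{cac}) give
\begin{equation}\label{rest}
\sup_{t_0\le t\le t_1}\int_Ir^2dx+\int_{t_0}^{t_1}\!\!\int_Ia_nr_x^2\,dxdt\le Cd^{-1}\mathcal O^2.
\end{equation}
Take a smooth cutoff $\psi$ with $\psi(x_1)=1$, supported in a small neighborhood of $x_1$ on which $\eta=0$. There $v=-r$. For $g\in C_c^\infty(t_0,t_1)$, testing the equation for $v$ with $g\psi$ gives
\[
\int_{t_0}^{t_1}g\,(a_nv_x)(x_1,t)\,dt=\int_{t_0}^{t_1}\!\!\int_I\big(r\psi g'+a_nr_x\psi'g+b_nr\psi g\big)\,dxdt.
\]
If $|g'|\le1$, the right side is at most $Cd^{-1/2}\mathcal O$.

Now rescale $I$ to $(0,1)$ and apply Theorem \ref{obs} to $v$, with $\kappa=(1+\int_Idx/a_n)^{-1}$. Since $\overline I\cap Z=\emptyset$, the Cauchy--Schwarz inequality gives $\int_{t_0}^{t_1}\kappa\,dt\ge d^2/C$. Therefore
\[
\|v(t_0)\|_{L^2(I)}\le Cd^{-1/2}e^{Cd^{-6}}\mathcal O.
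\]
If $a$ is independent of $t$, then $\int_{t_0}^{t_1}\kappa\,dt\ge d/C$, and $d^{-6}$ becomes $d^{-3}$. Summing over the components $I$ and using (\ref{cac}) and (\ref{rest}) proves (\ref{int}).

By (\ref{int}) and assumption (3),
\[
\Big|\langle y_0,\varphi(0)\rangle+\int_QF\varphi\,dxdt\Big|\le C_2(\|y_0\|+\|\sigma F\|_Q)\,\mathcal O.
\]
The Hahn--Banach and Riesz theorems give a null control $f_n$, with the stated bound, for the coefficients $a_n,b_n$. We pass to a weak limit by Lemma \ref{sol}(i), as in the proof of Theorem \ref{T1}.
\end{proof}

\section{Null controllability of the semilinear system}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mu_1,\mu_2\ge\mu_0\ge1$ and $D=\|y_0\|+\|y_{1,d}\|_Q+\|y_{2,d}\|_Q$. The ball $\mathcal B=\{w:\|w\|_Q\le\rho\}$ is a closed convex subset of $L^1(Q)$. For $w\in\mathcal B$ put
\[
b_w=c-\int_0^1G'(\lambda w)\,d\lambda,\qquad F_w=R_1(w)+R_2(w).
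\]
By (\ref{Rb}), $\|\sigma F_w\|_Q\le\rho_1:=(\alpha_1+\alpha_2)C_M(\rho+D)/\mu_0$. Let $\Pi(w)$ be the set of all $y$ such that, for some $f$,
\begin{equation}\label{Pi}
y=\mathcal S(y_0,F_w+f\chi_\omega-b_wy,0),\qquad y(T)=0,\qquad\|f\|_Q\le C_2(\|y_0\|+\rho_1).
\end{equation}
This set is convex, and it is nonempty by Proposition \ref{source}. Its elements satisfy
\[
\|y\|_Q\le C_3\big(D+(\rho+D)/\mu_0\big),
\]
with $C_3$ independent of $\rho$, $\mu_0$ and the data. Choose $\mu_0\ge2C_3$ and $\rho=4C_3D$. Then $\Pi(w)\subset\mathcal B$. By Lemma \ref{sol}(iii), all the sets $\Pi(w)$ lie in one compact subset of $L^1(Q)$.

Next we check that the graph of $\Pi$ is closed. Let $w_k\to w$ and $y_k\to y$ in $L^1(Q)$, with $y_k\in\Pi(w_k)$. Along a subsequence the corresponding controls converge weakly. Since $b_{w_k}\to b_w$ boundedly and in measure, $b_{w_k}y_k\rightharpoonup b_wy$ in $L^2(Q)$. By Proposition \ref{nash}(iii), $F_{w_k}\rightharpoonup F_w$. The function $\mathcal S(y_0,F,0)$ and its value at $T$ are continuous affine functions of $F$, hence weakly continuous. So (\ref{Pi}) passes to the limit.

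Kakutani's fixed point theorem in Banach spaces now gives $y\in\Pi(y)$. Since $G(0)=0$, we have $b_yy=cy-G(y)$. Thus $y$ solves (\ref{main}) with $u_i=R_i(y)$, and $y(T)=0$. By Proposition \ref{nash}(i), $(u_1,u_2)$ is a quasi-equilibrium.

Enlarge $\mu_0$ so that $C_M^2(\alpha_1+\alpha_2)\le\mu_0/2$. The assertion for $G\equiv0$ then follows from Proposition \ref{nash}(ii). Finally, take a minimizing sequence $f_k$ for $J$ among the leaders that admit a quasi-equilibrium with state $y_k$ vanishing at $T$. By (\ref{Rb}),
\[
\|y_k\|_Q\le C(D+\|f_k\|_Q)+\tfrac12\|y_k\|_Q.
\]
Hence $y_k$ is bounded in $L^2(Q)$ and relatively compact in $L^1(Q)$. The limit argument above shows that a weak limit $\bar f$ of $f_k$ is again such a leader. It minimizes $J$ by weak lower semicontinuity.
\end{proof}

\section{Global controllability of the quasilinear system}

\begin{proof}[Proof of Theorem \ref{T3}]
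Write $\Phi(\xi)=|\xi|^{p-2}\xi$. We use the elementary inequalities
\begin{equation}\label{Phi}
(\Phi(\xi)-\Phi(\eta))(\xi-\eta)\ge\max\Big\{\tfrac12|\eta|^{p-2}(\xi-\eta)^2,\ 2^{2-p}|\xi-\eta|^p\Big\}.
\end{equation}
Every solution of (\ref{plap}) satisfies $\sqrt t\,y_t\in L^2(Q)$. This follows by testing the Galerkin approximations with $t\,\partial_t(y-(1-x)g)$.

By (\ref{target}) we can choose $t_1\in(0,T)$ such that
\[
\tau_0=\int_{t_1}^T\Big(1+2\int_0^1|\bar y_x|^{2-p}dx\Big)^{-1}dt>0.
\]
Put $Q_1=(0,1)\times(t_1,T)$. Fix a Lipschitz function $g_0$ with the prescribed value at $0$ and with $g_0=\bar g$ on $[t_1,T]$. For Lipschitz $k$ vanishing on $[0,t_1]$ and at $T$, let $y^k$ solve (\ref{plap}) with $g=g_0+k$. All these solutions coincide up to time $t_1$. Put $w_1=y^0(t_1)-\bar y(t_1)$, and let $\mathcal K$ be the set of such $k$ with
\[
\|k'\|_\infty\le e^{C_0(1+\tau_0^{-3})}\|w_1\|.
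\]
It is a compact convex subset of $C[0,T]$. Below, $C$ is independent of $k\in\mathcal K$.

{\it Step 1: uniform bounds.} Let $\lambda$ be a common Lipschitz constant of the functions $g_0+k$. Choose $t_0\in(0,t_1)$ at which $y^0$ is differentiable as a map into $L^2(0,1)$. For $0<h<t_1-t_0$ put $e(t)=y^k(t+h)-y^k(t)$. Then $|e|\le\lambda h$ at $x=0,1$. Testing the equation for $e$ with $\operatorname{sign}(e)(|e|-\lambda h)_+$ shows that $\|(|e|-\lambda h)_+\|$ is nonincreasing. Hence $\|e(t)\|\le\lambda h+\|e(t_0)\|$ for $t\ge t_0$, and
\[
\|y^k_t(t)\|\le\lambda+\|y^0_t(t_0)\|\quad\text{for almost every }t>t_0.
\]
By the equation, this bounds the oscillation of $\Phi(y^k_x)$ in $x$. The continuous function $y^k_x(\cdot,t)$ takes its mean value $-(g_0+k)(t)$ at some point. Thus $|y^k_x|\le C$ on $Q_1$. The same argument bounds $\bar y_x$ on $Q_1$.

Now test the equation for $y^k-y^{\tilde k}$ with $y^k-y^{\tilde k}-(1-x)(k-\tilde k)$. The bounds just proved and (\ref{Phi}) give
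\begin{equation}\label{cont}
\|y^k(T)-y^{\tilde k}(T)\|^2+\int_{Q_1}|y^k_x-y^{\tilde k}_x|^p\,dxdt\le C\|k-\tilde k\|_\infty.
\end{equation}

{\it Step 2: a fixed point.} On $Q_1$, the difference $w^k=y^k-\bar y$ solves
\[
w^k_t=(a^kw^k_x)_x,\qquad a^k=\int_0^1\Phi'(\bar y_x+\vartheta w^k_x)\,d\vartheta.
\]
By (\ref{Phi}) and Step 1, $\frac12|\bar y_x|^{p-2}\le a^k\le C$. By (\ref{cont}), $a^k$ depends continuously on $k$ for convergence in measure.

Fix $\varepsilon>0$. Let $\Pi_\varepsilon(k)$ be the set of $\tilde k\in\mathcal K$ for which the solution of
\begin{equation}\label{zeq}
z_t=((a^k+\varepsilon)z_x)_x\ \text{ in }Q_1,\qquad z(0,t)=\tilde k(t),\quad z(1,t)=0,\qquad z(t_1)=w_1
\end{equation}
vanishes at time $T$. This problem is uniformly parabolic, so its finite energy solution is unique. The set $\Pi_\varepsilon(k)$ is convex. It is nonempty by Theorem \ref{T1} on $(t_1,T)$, because the number $\tau$ associated with $a^k+\varepsilon$ is at least $\tau_0$. Here it is essential that (\ref{cost}) involves no upper bound for the coefficient, since our upper bound for $a^k$ depends on the size of $\mathcal K$.

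The graph of $\Pi_\varepsilon$ is closed, by the continuity of $a^k$ and the energy estimate for (\ref{zeq}). Kakutani's theorem gives $k_\varepsilon\in\Pi_\varepsilon(k_\varepsilon)$.

{\it Step 3: passage to the limit.} Take $k=\tilde k=k_\varepsilon$ and $e=w^k-z$. Then $e$ has zero initial and boundary values, and $e_t-((a^k+\varepsilon)e_x)_x=-\varepsilon w^k_{xx}$. Testing with $e$ gives
\[
\|y^{k_\varepsilon}(T)-\bar y(T)\|^2=\|e(T)\|^2\le\varepsilon\int_{Q_1}|w^k_x|^2\,dxdt\le C\varepsilon.
\]
Let $k$ be a limit point of $k_\varepsilon$ in $\mathcal K$ as $\varepsilon\to0$. By (\ref{cont}), $y^k(T)=\bar y(T)$. So $g=g_0+k$ is the required control.
\end{proof}

\begin{proof}[Proof of Corollary \ref{PME}]
A solution is a function $v\in L^p(Q)$ such that
\[
\langle v(t),\phi\rangle=\langle v_0,\phi\rangle+\int_0^t\Big(\int_0^1\Phi(v)\phi''\,dx-\ell\,\phi(0)\Big)dt'
\]
for all $\phi\in C^2[0,1]$ with $\phi'(0)=\phi'(1)=0$. Integration by parts shows that this holds exactly when $y=-\int_x^1v\,dx'$ solves (\ref{plap}) with
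\[
y_0=-\int_x^1v_0\,dx',\qquad g(t)=y_0(0)+\int_0^t\ell\,dt'.
\]
Apply Theorem \ref{T3} to the steady state $\bar y=\bar v\,(x-1)$, with $g(0)=y_0(0)$, and take $\ell=g'$. Since $y(T)=\bar y$ and $g(T)=-\bar v$, we obtain $v(T)=\bar v$.
\end{proof}

\end{document}
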